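\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\amin}{\alpha_{\min}}
\DeclareMathOperator{\ch}{ch}

\begin{document}

\title{A Simpler Proof of Support Recovery for Adaptive Sensing of Tree Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal whose $k$ nonzero coefficients form a rooted subtree of a known $d$-ary tree can be acquired from the top down, by measuring a coefficient only after its parent has been found significant. Soni and Haupt showed that, in Gaussian noise, this procedure finds the support with high probability once the nonzero amplitudes exceed the noise level by a factor of order $\sqrt{\log k}$. We give a simpler, self-contained proof. It indexes the noise by time instead of by position in the tree: if the first $dk+1$ noise samples are small, the procedure runs out of nodes to measure before it can make a mistake. The argument needs no lemma on the boundary of the support, no separate estimates for false alarms and misses, and no independence. It also gives the exact number of measurements, including for supports that reach the leaves, where the originally stated count needs a correction.
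\end{abstract}

\section{Introduction}

Compressed sensing (CS) uses sparsity to acquire high dimensional signals from few measurements \cite{CRT,Donoho}. Let $x=D\alpha$, where $D$ is a known real $n\times p$ matrix with orthonormal columns $D_1,\dots,D_p$, and suppose that the \emph{support} $\cS=\{v:\alpha_v\neq0\}$ has $k\geq1$ elements. One observes
\begin{equation}\label{eqn:model}
y_i=\phi_i^Tx+w_i,\qquad i=1,\dots,m,
\end{equation}
where the $\phi_i$ are test vectors and $w_1,w_2,\dots$ is a sequence of noise samples. The goal considered here is to determine $\cS$.

Two resources can make this task easier. The first is prior knowledge of the shape of the support \cite{BCDH}. When the indices $1,\dots,p$ are the nodes of a rooted tree, $\alpha$ is called \emph{$k$-tree-sparse} if $\cS$ is a connected set containing the root, so that the parent of every non-root node of $\cS$ also lies in $\cS$. The second is \emph{adaptivity}, the freedom to choose $\phi_i$ after seeing $y_1,\dots,y_{i-1}$ \cite{HBCN}. The top-down wavelet imaging methods of \cite{PJ,DAD} use both. Soni and Haupt \cite[Thm.~1]{SH11} established a support recovery guarantee for such a method in Gaussian noise. They later gave a version for binary trees, with a proof in an appendix, and showed that the method is nearly optimal \cite{SH14}.

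The proof in \cite{SH11} is organized by \emph{location}. A lemma, whose inductive proof is omitted there, counts the zero coefficients that an error-free run visits. False alarms at those nodes and misses on $\cS$ are then bounded separately, and the two resulting amplitude conditions are merged.

In this paper we organize the proof by \emph{time}. We ask only that $w_1,\dots,w_{dk+1}$ be small, an event that makes no reference to the nodes being measured. Its probability takes one line to bound, and the rest of the proof is deterministic.

The tools we use are familiar. Comparing a threshold with the largest noise sample is standard in wavelet shrinkage \cite{DJ}. A union bound over the steps of an error-free run is the usual first estimate for noisy decision trees, a model studied in \cite{FRPU}. Fixing one good event and then reasoning deterministically about a sequential procedure is also the pattern of the sequential rejection principle \cite{GS} and of the analysis of tree-structured tests in \cite{EKH}, although the events there are indexed by hypotheses and concern false alarms only. Our contribution is the observation that one time-indexed event gives the stopping time, the absence of false alarms and the absence of misses together.

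Section~\ref{sec:sensing} describes the procedure and states the theorem. Section~\ref{sec:discussion} compares the two arguments, and Section~\ref{sec:proof} contains the complete proof.

\section{Top-Down Sensing of Tree Sparse Signals}\label{sec:sensing}

Fix a rooted tree on $\{1,\dots,p\}$ in which each node $v$ has $\ch(v)\leq d$ children, and let each $w_i$ have the $\mathcal{N}(0,1)$ distribution. The procedure of \cite{SH11} has a gain $\beta>0$ and a threshold $\tau>0$. It maintains a list (a stack or a queue, for instance) that initially holds only the root. At step $i$ it deletes a node $v$ from the list and measures it with $\phi_i=\beta D_v$, obtaining
\begin{equation}\label{eqn:obs}
y_i=\beta\alpha_v+w_i.
\end{equation}
If $|y_i|\geq\tau$, then $v$ is \emph{accepted} and its children are inserted in the list. When the list is empty, the procedure returns the set $\hS$ of accepted nodes.

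As in any traversal of a tree, no node enters the list twice. The measured nodes are the root and the children of accepted nodes, so on every run their number is
\begin{equation}\label{eqn:count}
m=1+\sum_{v\in\hS}\ch(v).
\end{equation}

The following is the theorem of Soni and Haupt, with the constant made explicit and the count stated for all supports. Logarithms without a subscript are natural.

\begin{theorem}\label{thm:main}
Given $c_1>0$ and $c_2\in(0,1)$, set
\[
c=\min\{c_2,1-c_2\},\qquad
c_3=\frac{2\,(1+c_1+\log_2(d+1))}{c^2}.
\]
Suppose that $\alpha$ is $k$-tree-sparse with support $\cS$, that
\begin{equation}\label{eqn:amp}
\amin:=\min_{v\in\cS}|\alpha_v|\geq\sqrt{c_3\frac{\log k}{\beta^2}},
\end{equation}
and that $\tau=c_2\beta\amin$. Then, with probability at least $1-k^{-c_1}$,
\[
\hS=\cS\quad\text{and}\quad m=1+\sum_{v\in\cS}\ch(v)\leq dk+1.
\]
In particular, on this event $m=dk+1$ whenever each node of $\cS$ has $d$ children.
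\end{theorem}

The count calls for a comment. In \cite{SH11} the conclusion is written as $m=dk+1$, under the hypothesis $k<p/d$. This presupposes that every accepted node has $d$ children, which the hypothesis does not ensure. In the complete binary tree with $p=7$, a path from the root to a leaf has $k=3<p/2$, and $\hS=\cS$ then forces $m=5$ by \eqref{eqn:count}. Indeed, the later statement \cite[Lemma~I.1]{SH14} reads $m\leq2k+1$. Theorem~\ref{thm:main} gives the equality $m=dk+1$ in every case where it is compatible with $\hS=\cS$. If one prefers the convention that an accepted node always triggers $d$ measurements, one can supply the missing children as dummy nodes with zero coefficient and zero test vector. Then \eqref{eqn:obs} still holds, and the same proof gives $m=dk+1$ for every support.

As in \cite{SH11}, the constant $c_3$ depends only on $c_1$, $c_2$ and $d$, and the consequence for a sensing energy budget $R$ is unchanged. With $\beta^2=R/((d+1)k)$, a successful run uses energy $\sum_i\|\phi_i\|_2^2\leq R$, and \eqref{eqn:amp} becomes
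\[
\amin\geq\sqrt{c_3(d+1)(k/R)\log k},
\]
which does not involve the ambient dimension.

\section{Discussion/Conclusion}\label{sec:discussion}

The sketch in \cite{SH11} is already elementary. Indexing by time removes three of the steps needed to complete it.

First, there is no boundary lemma. A union bound over locations requires identifying the zero coefficients that will be tested and showing that there are $(d-1)k+1$ of them. We never form this set. To stop the procedure, it is enough that $k$ nodes have at most $dk$ children.

Second, adaptivity plays no part in the probability calculation. The observation at a given node exists only if the run reaches that node, and its noise is $w_i$ for a random $i$. Treating it as Gaussian takes a routine further step, either conditioning on the past or reassigning the noise to the nodes. We use the law of $w_i$ only for fixed $i$.

Third, there is one error estimate instead of two. Hence there is no failure budget to divide, and there are no competing amplitude conditions to reconcile.

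These savings do not affect the leading constant. For fixed $c_1,c_2,d$ and large $k$, the bound $(dk+1)e^{-t^2/2}$ in \eqref{eqn:union} is at most $k^{-c_1}$ once $\beta^2\amin^2\geq(2(1+c_1)/c^2+o(1))\log k$, which is also what the two conditions in \cite{SH11} require. Moreover, the proof does not use that the tree is balanced, that $k<p/d$, or that the noise samples are independent, and it allows any rule for choosing the next node from the list.

\section{Proof of Main Result}\label{sec:proof}

For $k=1$ the asserted probability is zero, so let $k\geq2$. Put $t=c\beta\amin$, and suppose that
\begin{equation}\label{eqn:good}
|w_i|<t\qquad\text{for } i=1,\dots,dk+1.
\end{equation}
We have $\beta|\alpha_v|=0\leq\tau-t$ for $v\notin\cS$, and $\beta|\alpha_v|\geq\tau+t$ for $v\in\cS$. By \eqref{eqn:obs}, any test made in the first $dk+1$ steps is therefore correct: whichever node it examines, it accepts that node exactly when the node lies in $\cS$.

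Through these steps, then, the list receives only the root and children of nodes of $\cS$, at most $dk+1$ entries in all. Each step deletes one entry, so the procedure stops within $dk+1$ steps, and \emph{all} of its tests are correct. Thus $\hS\subseteq\cS$. A node of least depth in $\cS\setminus\hS$ would be the root or have its parent in $\hS$, so it would have been measured and accepted, a contradiction. Hence $\hS=\cS$, and \eqref{eqn:count} gives the value of $m$.

It remains to bound the probability that \eqref{eqn:good} fails. Since $(t+u)^2\geq t^2+u^2$ for $u\geq0$,
\[
\Pr(|w_i|\geq t)=\sqrt{2/\pi}\int_0^\infty e^{-(t+u)^2/2}\,du\leq e^{-t^2/2}.
\]
By \eqref{eqn:amp} and $k\geq2$ we have $t^2/2\geq(1+c_1)\log k+\log(d+1)$. The union bound now shows that \eqref{eqn:good} fails with probability at most
\begin{equation}\label{eqn:union}
(dk+1)\,e^{-t^2/2}\leq\frac{dk+1}{(d+1)\,k^{1+c_1}}\leq k^{-c_1}.
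\end{equation}
This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\end{document}
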